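\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,microtype}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{fact}{Fact}
\newtheorem{definition}{Definition}
\newtheorem{corollary}{Corollary}
\newtheorem{observation}{Observation}

\newcommand{\p}[1]{\smallskip\noindent{\bf #1}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\Aaud}{$A_{\it aud}$}

\begin{document}

\title{Estimating Reliability of Workers When Testers Lie:\\
Tight Bounds on Time and Interaction}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In decentralized Internet supercomputing, $n$ processors can estimate one
another's probability of returning correct results by exchanging test tasks
whose answers only the tester knows. Davtyan, Konwar, and Shvartsman compute
$(\epsilon,\delta)$-approximations of these probabilities in $O(\log n)$ time
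when a constant fraction of the processors survive crashes and all testers
report truthfully. We determine how far this can be extended to a fixed,
unknown set of at most $f$ processors that may lie.

We assume that the testers' private verdicts are the only source of
information, that a worker performs one test per step, and that all the
probabilities are at least a known constant. Processors have a broadcast
board and public coins, and communication is not charged. Let
$g=\max\{1,n-2f\}$, $\Lambda=\ln(1/\delta)$, and $z=n\Lambda/g^2$, with
$\epsilon\le1/4$ and $\delta\le1/10$. If each worker must be estimated
accurately by all honest processors at once with probability $1-\delta$, the
optimal time with $r$ rounds of testing is
\[
\Theta\Big(\epsilon^{-2}\Big(n\ln(1+z)+\frac{n\Lambda}{g}
   +n\min\{1,z\}\,\ln^{(r)}\frac ng\Big)\Big),
\]
where $\ln^{(r)}$ is the $r$-fold logarithm, truncated below at $1$. For
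constant $\epsilon$ and $\delta=n^{-\Theta(1)}$, logarithmic time is therefore
possible exactly when $n-2f=\Omega(n)$. Without an honest majority,
$\Theta(n\log n)$ steps are needed, as many as with no cooperation. For
$g\ge\sqrt{n\Lambda}$, reaching the best possible time up to a constant factor
takes $\log^*(n/g)\pm O(1)$ rounds.
\end{abstract}

\section{Introduction}

An Internet supercomputer draws its power from many volunteered machines, and
some of them return bogus results. To use such machines well one needs to know
how often each of them is right. A trusted master can find out by handing out
tasks whose answers it already has. In a system with no master, the processors
have to test one another.

Davtyan, Konwar, and Shvartsman~\cite{DKS} formulated this problem as follows.
Processor $j$ performs a task correctly with an unknown constant probability
$p_j$. Every processor owns test tasks whose answers are known to it alone,
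and every live processor must obtain an $(\epsilon,\delta)$-approximation of
$p_j$ for every live $j$. Their algorithm spreads the testing over all
processors and pools the outcomes by gossip. They analyze it in three crash
models, where the number of survivors is linear, polynomial, or
poly-logarithmic in $n$. In the linear model the time is $\Theta(\log n)$. If
every processor ran its own tests, each worker would have to perform
$\Theta(n\log n)$ of them.

This saving of a factor of $n$ rests on trust. Only the owner of a test task
can grade it, so everyone else must take the owner's word for the outcome. Yet
one motivation given in~\cite{DKS} is that participants cheat to improve their
rank, and such participants can misreport test outcomes too. We ask how much
of the saving survives when faulty processors may lie as well as crash.

\p{Contributions.}
We answer this question up to constant factors for every number of liars and
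every number of rounds.

\p{1.}
We extend the adversary of~\cite{DKS}. It fixes in advance at most $f$
processors that may send arbitrary messages. Algorithms learn about a worker
only through the private verdicts of its testers. A worker performs one test
per step, and only these steps are charged. Tests are grouped into $r$
\emph{rounds}, and the schedule of a round may depend on the earlier rounds.
We grant algorithms a broadcast board, public coins, and a known constant
lower bound on the $p_j$. For each worker, all honest estimates must be
accurate at once with probability $1-\delta$.

\p{2.}
Let $g=\max\{1,n-2f\}$; when $f<n/2$ this is the guaranteed margin of the
honest majority. Put $\Lambda=\ln(1/\delta)$, $z=n\Lambda/g^2$, and
\begin{equation}\label{eq:psi}
\Psi_r\;=\;n\ln(1+z)+\frac{n\Lambda}{g}+n\min\{1,z\}\,\ln^{(r)}\frac ng .
\end{equation}
Here $\ln^{(r)}$ is the $r$-fold iterate of $x\mapsto\max\{1,\ln x\}$, and
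$\ln^{(\infty)}x=1$. For $\epsilon\le1/4$ and $\delta\le1/10$ we prove that
the optimal time in this model is $\Theta(\Psi_r/\epsilon^2)$
(Theorems~\ref{thm:upper} and~\ref{thm:lower}). The constants do not depend on
$n,f,r,\epsilon$, or $\delta$. For constant $\epsilon$ and
$\delta=n^{-\Theta(1)}$ the optimal time has the following order.

\begin{center}
\renewcommand{\arraystretch}{1.2}
\begin{tabular}{l|c|c|c}
margin & one round & $r\ge2$ rounds & no limit on rounds\\ \hline
$g=\Theta(n)$ & $\log n$ & $\log n$ & $\log n$\\
$g=n^a$, $\frac12<a<1$ & $n^{2-2a}\log^2 n$ & $n^{2-2a}\log n\,\ln^{(r)}n$ & $n^{2-2a}\log n$\\
$g=\sqrt n$ & $n\log n$ & $n\log\log n$ & $n\log\log n$\\
$g\le n^a$, $a<\frac12$ & $n\log n$ & $n\log n$ & $n\log n$
\end{tabular}
\end{center}

\noindent
The last row includes every $f\ge n/2$. So if crashes are replaced by lies in
any of the three models of~\cite{DKS}, and half of the processors may be
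faulty, the whole saving disappears.

\p{3.}
For an honest majority the upper bound is attained by an algorithm, \Aaud{},
in which a shrinking panel of testers gives increasingly careful reports.
Sampling a smaller panel uniformly would destroy a narrow majority. However,
liars can keep the outcome in doubt only by nearly all reporting on the same
wrong side. Sorting the reports then separates them from the honest testers,
although nobody knows which group is which. Keeping one random member of each
block of the sorted list preserves the majority.

\p{4.}
The first two terms of~\eqref{eq:psi} are forced by liars that merely invert
their verdicts on one worker. For the third term we construct liars whose
reports cancel all the information in the honest reports, until a tester is
given a large batch or its record becomes lopsided. Each additional round
lowers the overhead caused by these liars by one logarithm and no more.

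\smallskip
Our lower bounds concern lying processors and say nothing about the
crash-only setting. We do not optimize message complexity or the total number
of tests over all workers.

\p{Prior/Related Work.}
Decentralized computing with undependable workers is studied in~\cite{DKRS},
and is combined with reliability estimation in~\cite{DKS14}. The estimator
of~\cite{DKS} is the stopping rule of Dagum et al.~\cite{DKLR}. In these works
processors follow the protocol until they crash. Augustine et
al.~\cite{ACKKMP} let peers share the cost of reading a trusted array despite
a Byzantine majority. They count the queries made by each peer, whereas our
bottleneck is the number of tests served by one worker.

When liars only invert verdicts, our problem contains that of computing a
majority with a promised gap from noisy queries. For constant noise and no
gap, Feige et al.~\cite{FRPU} proved the bound $\Theta(n\log(n/\delta))$, and
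Gu, Li, and Xu~\cite{GLX} found its leading constant. Alweiss~\cite{Alweiss}
proved an $\Omega(n\log n)$ bound for noisy detection of corrupt nodes in
bounded-degree networks with margin at most $n^{1/2-\Omega(1)}$. Lee and
Valiant~\cite{LV} determined the cost of estimating the fraction of positively
biased coins in an unlimited population. In our notation their bound is
$\Theta(\epsilon^{-2}(n/g)^2\Lambda)$, and when the fraction is near one half
they attain it without adaptivity. Their coins have fixed biases and cannot
react to the algorithm. We show that for $g\ge\sqrt{n\Lambda}$ the same cost
is attainable against arbitrary liars, but only with interaction. The
divergence estimate in Lemma~\ref{lem:random} is a special case of their lower
bound, and we include its short proof. Lemma~\ref{lem:log} follows the
practice in~\cite{FRPU,GLX} of giving the algorithm free information. It stops
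random walks at a barrier, as Ben-David and Blais~\cite{BB} do.

With one round, our algorithm is the classical median of means, and the
setting is close to learning from untrusted batches~\cite{QV}. The one-round
factor $\ln(n/g)$ is the counterpart of a known loss in robust mean estimation
near the breakdown point (see~\cite{CSS}). The use of contamination to make
two hypotheses look alike goes back to Huber~\cite{Huber}. Our algorithm
borrows three devices: thinning a sorted list, from quantile
summaries~\cite{ACHPWY}; correcting many coarse samples by a few fine ones,
from multilevel Monte Carlo~\cite{Giles}; and a tower-like schedule, from
best-arm identification in few rounds~\cite{AAAK}. To our knowledge, the
interactive algorithm against arbitrary liars, the lower bound for every $r$,
and the resulting formula~\eqref{eq:psi} are new.

\p{Document structure.}
Section~\ref{sec:model} defines the model. Section~\ref{sec:alg} describes the
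algorithm, and Section~\ref{sec:est} proves that its estimates are accurate.
Section~\ref{sec:analysis} bounds its time and proves the matching lower
bound. Section~\ref{sec:concl} concludes.

\section{Model of Computation and Definitions}\label{sec:model}

\p{System model.}
The set of processors is $P=[n]$. They are synchronous and exchange reliable
messages. They can also post on a \emph{board}, where everyone sees the same
posts and their authors. Finally, they can toss \emph{public coins}, whose
outcomes nobody knows before the toss. These two primitives are not present
in~\cite{DKS}. Our algorithm uses them, and our lower bounds hold with or
without them.

\p{Tasks.}
Each processor $j$ has a \emph{reliability} $p_j\in[p_0,1]$, where
$p_0\in(0,1/4]$ is a known constant. In a \emph{test}, a worker $j$ performs a
fresh test task for a tester $i$, possibly $i=j$. The tester obtains a
\emph{verdict}, which is ``correct'' with probability $p_j$, independently of
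the past and of the other tests. Only the tester sees the verdict. Tasks and
results are otherwise opaque: an algorithm cannot re-execute another
processor's test task, commit to its answer, or prove a verdict to a third
party. The algorithm of~\cite{DKS} likewise uses tasks only through verdicts.

\p{Rounds.}
An algorithm alternates between communication and rounds of testing. Before a
round it fixes how many tests each worker will perform for each tester, and
each tester knows its own numbers. The tests are then carried out, and
communication resumes. An \emph{$r$-round algorithm} has at most $r$ such
rounds. We write $r=\infty$ when there is no limit, in which case every test
can be chosen adaptively.

\p{Model of adversity.}
Before the execution the adversary chooses the reliabilities and a set $F$ of
at most $f<n$ \emph{liars}. It also chooses which of them crash, and when. The
other processors are \emph{honest}. Liars may send and post anything. They
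know the reliabilities and the whole past of the execution, but not future
coins or verdicts. Until it crashes, every processor, liar or not, performs
its scheduled tests with its reliability $p_j$.

\begin{definition}
An algorithm is \emph{$(\epsilon,\delta)$-accurate} if the following holds for
every adversary and every worker $j$ that does not crash. With probability at
least $1-\delta$, all honest processors output estimates of $p_j$ that lie in
$[(1-\epsilon)p_j,(1+\epsilon)p_j]$.
\end{definition}

Estimates are required for lying workers too, so a worker cannot simply grade
itself. We assume $0<\epsilon\le1/4$ and $0<\delta\le1/10$ throughout. One
could instead allow each honest processor its own failure probability
$\delta$. For $n\ge10$ and $\delta\le n^{-2}$, a union bound shows that this
changes our bounds only by constant factors.

\p{Measures of efficiency.}
A worker performs one test per step, so a round lasts as long as the largest
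number of tests that it assigns to one worker. The \emph{time} $T$ is the
worst-case total length of the rounds. Communication and other local
computation are not charged. Hidden constants depend only on $p_0$.

If a time bound holds only with probability $1-\delta$, cutting the algorithm
off makes it a worst-case bound and at most doubles $\delta$. The algorithm
of~\cite{DKS} asks a worker for at most one test per iteration on average, but
permits up to $\lceil\log n\rceil$. If a step may hold that many tests, our
lower bounds on the number of steps are divided by $\lceil\log n\rceil$. The
bounds on the number of tests performed by the busiest worker are unchanged.

The map $x\mapsto\max\{1,\ln x\}$ is nondecreasing and $1$-Lipschitz, so
\begin{equation}\label{eq:iter}
\ln^{(r)}(xy)\le\ln^{(r)}x+\ln y\qquad(x>0,\ y\ge1).
\end{equation}

\section{Algorithm Description}\label{sec:alg}

A \emph{report of strength $t\ge1$} on a worker is the fraction of correct
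verdicts among $\lceil3t/(p_0\epsilon^2)\rceil$ fresh tests. If $f\ge n/2$,
algorithm \Aaud{} lets each processor compute and output its own report of
strength $\ln(2n/\delta)$ on each worker. The rest of this section treats the
case $f<n/2$, where $g=n-2f$. The pseudocode is in Figure~\ref{fig:alg}. One
copy is run for each worker, and all copies run in parallel.

\begin{figure}[ht]
\hrule\smallskip
\begin{enumerate}\itemsep2pt
\item If $N=n$, the panel $A_1$ has one seat for each processor. Otherwise it
has $N$ seats, whose owners are drawn from $P$ independently and uniformly by
public coins.
\item {\bf for} $i=1,\dots,s$ {\bf do}
\begin{itemize}\itemsep2pt
\item[] {\sc Test stage.} For each seat of $A_i$, its owner posts a report of
strength $t_i$. A post that is missing or outside $[0,1]$ counts as $0$.
\item[] {\sc Sort stage.} Let $a=|A_i|$. Sort the seats by their reports
$y_1\le\dots\le y_a$, breaking ties by seat number. Put $y_k=0$ for $k<1$ and
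$y_k=1$ for $k>a$.\\
If $i=s$, set $\tilde p\gets y_{\lceil a/2\rceil}$.\\
If $i<s$, set $J_i\gets[y_{a+1-k},\,y_k]$, where $k=\lceil(a+\tau_i)/2\rceil$.
\item[] {\sc Thin stage} (only if $i<s$). Cut the sorted list into consecutive
blocks of $D_{i+1}/D_i$ places, padding the last block with empty places.
Using fresh public coins, pick one place uniformly and independently from each
block. The seats in the picked places form $A_{i+1}$.
\end{itemize}
\item {\bf for} $i=s-1,\dots,1$ {\bf do} replace $\tilde p$ by the point of
$J_i$ nearest to it.
\item Output $\tilde p$.
\end{enumerate}
\hrule
\caption{Algorithm \Aaud{} for one worker, when $f<n/2$.}\label{fig:alg}
\end{figure}

\p{Inputs and output.}
Every processor knows $n,f,r,\epsilon,\delta$, and $p_0$. The estimate
$\tilde p$ is a function of the board and the public coins, so all honest
processors output the same value.

\p{Parameters.}
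A \emph{panel} is a set of \emph{seats}. Each seat is owned by a processor,
and a processor with several seats runs separate tests for each. The size $N$
of the first panel and its intended honest margin $G$ are given by
\[
\lambda=\ln\frac4\delta,\qquad
N=\min\Big\{n,\Big\lceil\frac{8\lambda n^2}{g^2}\Big\rceil\Big\},\qquad
G=\begin{cases}Ng/(2n)&\text{if }N<n,\\ g&\text{if }N=n.\end{cases}
\]
Let $w_k=\ln^{(k)}(G/\lambda)$ for $k\ge1$. The number $s$ of rounds is the
least $k\ge1$ such that $k=r$ or $w_k<20$. By round $i$ the panel has been
thinned by a factor $D_i$. We set $D_1=1$, and for $2\le i\le s$ we let $D_i$
be the least power of two that is at least $w_{s+1-i}^2$. The tolerances
$\tau_i$ and strengths $t_i$ are
\[
\tau_i=\frac{G^2}{32\lambda D_{i+1}^5}\quad(i<s),\qquad
\tau_s=\frac{G}{2D_s},\qquad
t_i=\ln\frac{2eN}{\tau_i}+\frac{2(\lambda+i)}{\tau_i}.
\]

\p{Control flow.}
Each round except the last records an interval $J_i$ spanned by the central
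reports, and then thins the panel. The last round takes a median. This median
is projected onto the recorded intervals in reverse order. Earlier rounds thus
take precedence, and later rounds decide only what the earlier ones left open.

\begin{lemma}\label{lem:param}
The parameters satisfy the following.
\begin{enumerate}\itemsep0pt
\item[(i)] $1\le G\le N$, $G^2\le9\lambda N$, and $G/\lambda\le9n/g$. If
$N<n$, then also $G^2\ge2\lambda N$ and $G\ge4\lambda$.
\item[(ii)] Each $D_{i+1}/D_i$ is an integer that is at least $2$, and
$s\le D_s\le G$.
\item[(iii)] $\tau_i\ge\lambda$ for $i<s$, and $t_i\ge1$ for all $i$.
\end{enumerate}
\end{lemma}

\begin{proof}
Since $\lambda\ge1$ and $g\le n$, we have $N\le9\lambda n^2/g^2$. If $N<n$,
then also $N\ge8\lambda n^2/g^2$, and (i) follows by substituting
$G=Ng/(2n)$. If $N=n$, the first inequality reads $g^2\le9\lambda n$, which
gives (i).

If $s=1$, then (ii) and the first part of (iii) are trivial. Let $s\ge2$, so
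that $w_1,\dots,w_{s-1}\ge20$ and $D_2\ge400$. For $2\le i<s$ we have
$w_{s-i}=e^{w_{s+1-i}}\ge2w_{s+1-i}$, so $D_{i+1}\ge2D_i$. Moreover
$D_s\le2w_1^2$ and $w_1\ge20$ give
\[
32D_s^5\le1024\,w_1^{10}\le e^{2w_1}=G^2/\lambda^2 .
\]
Hence $s\le2^{s-1}\le D_s\le G$, and $\tau_i\ge\lambda$ for $i<s$. Finally,
(i) implies $\tau_i\le N$ for all $i$, so $t_i\ge1$.
\end{proof}

\section{Estimation of Processor Reliability}\label{sec:est}

We use the following standard tail bounds.

\begin{fact}[Chernoff and Hoeffding bounds, see~\cite{Hoeffding}]\label{fact:tail}
Let $X$ be a sum of $m$ independent random variables, and let $a>0$.
\begin{enumerate}\itemsep0pt
\item[(i)] If the variables take values in $\{0,1\}$, then each of
$\Pr[X\ge(1+\epsilon)\E X]$ and $\Pr[X\le(1-\epsilon)\E X]$ is at most
$e^{-\epsilon^2\E X/3}$. Also $\Pr[X\ge a]\le(e\,\E X/a)^a$.
\item[(ii)] If they take values in $[-1,1]$, then the probability that some
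partial sum exceeds its mean by at least $a$ is at most $e^{-a^2/(2m)}$. The
same holds for deviations below the mean.
\end{enumerate}
\end{fact}

Fix a worker that does not crash, and let $p$ be its reliability. Call a
number \emph{low} if it is less than $(1-\epsilon)p$, and \emph{high} if it is
greater than $(1+\epsilon)p$. By Fact~\ref{fact:tail}(i), an honest report of
strength $t$ is low with probability at most $e^{-t}$, and high with
probability at most $e^{-t}$.

Assume $f<n/2$. Let $M_i$ be the number of honest seats of $A_i$ minus the
number of its other seats. Let $E_i$ be the number of honest seats with a low
report in round $i$. We say that round $i$ is \emph{sound} if
\[
D_iM_i\ge\big(\tfrac12+2^{-i}\big)G .
\]

\begin{lemma}\label{lem:basic}
Round $1$ is sound with probability at least $1-e^{-\lambda}$. For each $i$,
$\Pr[E_i\ge\tau_i/2]\le e^{-\lambda-i}$.
\end{lemma}

\begin{proof}
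If $N=n$, then $M_1\ge g=G$. Otherwise $M_1$ is a sum of $N$ independent signs
with $\E M_1\ge2G$. Hence $\Pr[M_1<G]\le e^{-G^2/(2N)}\le e^{-\lambda}$.

Given the history before round $i$, the variable $E_i$ is a sum of independent
indicators, and its mean is at most $Ne^{-t_i}$. By Fact~\ref{fact:tail}(i),
\[
\Pr[E_i\ge\tau_i/2]\le\big(2eNe^{-t_i}/\tau_i\big)^{\tau_i/2}=e^{-\lambda-i}.\qedhere
\]
\end{proof}

The next lemma is the core of the analysis. A sound round either rules out all
low values or passes its honest majority on to the next panel.

\begin{lemma}\label{lem:step}
Suppose that round $i$ is sound and that $E_i<\tau_i/2$.
\begin{enumerate}\itemsep0pt
\item[(i)] If $i=s$, then the median $y_{\lceil a/2\rceil}$ is not low.
\item[(ii)] If $i<s$, then the right endpoint of $J_i$ is not low.
\item[(iii)] If $i<s$ and the left endpoint of $J_i$ is low, then round $i+1$
is sound with probability at least $1-e^{-\lambda-i}$ over the coins of the
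{\sc thin} stage.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $c$ be the number of low reports among the $a$ seats. Let $Z$ be the
number of liars' seats whose report is not low. The liars own $(a-M_i)/2$
seats, so $c=E_i+(a-M_i)/2-Z$, that is,
\begin{equation}\label{eq:tally}
a-2c=M_i-2E_i+2Z .
\end{equation}

(i) Soundness gives $M_s>G/(2D_s)=\tau_s>2E_s$. By~\eqref{eq:tally}, $c<a/2$.

(ii) Since $M_i>0$, equation~\eqref{eq:tally} gives $c<(a+\tau_i)/2\le k$. So
$y_k$ is not low. This includes the case $k>a$, where $y_k=1$.

(iii) If $y_{a+1-k}$ is low, then $c\ge a+1-k>(a-\tau_i)/2$. (The first
inequality is trivial when $a+1-k<1$.) Thus $a-2c<\tau_i$,
and~\eqref{eq:tally} gives $Z<\tau_i$.

Give each place the value $1$, $-1$, or $0$ according to whether it holds an
honest seat, a liar's seat, or no seat. Then $M_{i+1}$ is the sum of the
picked values, and its mean is $D_iM_i/D_{i+1}$. With $E_i+Z$ exceptions, the
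seats with low reports belong to liars and the other seats are honest. As the
list is sorted, at most one block contains both a low report and a report that
is not low. At most one block is padded. So the value is constant on all but
at most $E_i+Z+2\le4\tau_i$ blocks, where we used $\tau_i\ge\lambda\ge1$.

Let $\Delta=G/(2^{i+1}D_{i+1})$. By Fact~\ref{fact:tail}(ii), applied to the
nonconstant blocks, $M_{i+1}$ falls short of its mean by $\Delta$ or more with
probability at most
\[
\exp\Big(-\frac{\Delta^2}{8\tau_i}\Big)
=\exp\Big(-\frac{\lambda D_{i+1}^3}{4^i}\Big)\le e^{-2^i\lambda}\le e^{-\lambda-i},
\]
because $D_{i+1}\ge2^i$. Outside this event,
$D_{i+1}M_{i+1}\ge D_iM_i-2^{-i-1}G\ge(\frac12+2^{-i-1})G$.
\end{proof}

\begin{lemma}\label{lem:accurate}
Algorithm \Aaud{} is $(\epsilon,\delta)$-accurate.
\end{lemma}

\begin{proof}
For $f\ge n/2$ this is a union bound over at most $n$ honest reports. Let
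$f<n/2$, and let $i^*$ be the first round $i$ such that $i=s$ or the left
endpoint of $J_i$ is not low. Exclude the failure events of
Lemmas~\ref{lem:basic} and~\ref{lem:step}(iii). Then, by induction, rounds
$1,\dots,i^*$ are sound.

If $i^*=s$, the median is not low. If $i^*<s$, then $\tilde p$ is not low just
after its projection onto $J_{i^*}$, whatever happened in later rounds. The
remaining projections are onto intervals $J_i$ with $i<i^*$, whose right
endpoints are not low. A projection returns at least the minimum of its input
and the right endpoint. So the output is not low.

The same argument, with the order of the reports reversed, shows that the
output is not high. The event that round $1$ is not sound is common to both
arguments. The total failure probability is therefore at most
$e^{-\lambda}(1+4\sum_{i\ge1}e^{-i})<4e^{-\lambda}=\delta$.
\end{proof}

\section{Complexity Analysis}\label{sec:analysis}

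We first bound the time of \Aaud{}. We then prove lower bounds against two
kinds of liars and combine them.

\subsection{Analysis of Algorithm \Aaud{}}

\begin{theorem}\label{thm:upper}
In the model of Section~\ref{sec:model}, for all $0\le f<n$ and
$1\le r\le\infty$, algorithm \Aaud{} is $(\epsilon,\delta)$-accurate, uses at
most $r$ rounds, and has time $O(\Psi_r/\epsilon^2)$.
\end{theorem}

\begin{proof}
Accuracy is Lemma~\ref{lem:accurate}. If $f\ge n/2$, there is one round, of
length $O(\epsilon^{-2}n\ln(2n/\delta))$. This is $O(\Psi_r/\epsilon^2)$
because $g=1$.

Let $f<n/2$. There are $s\le r$ rounds. By induction,
$|A_i|\le\lceil N/D_i\rceil\le2N/D_i$ in every execution. The time is thus
$O(\epsilon^{-2}N\sum_it_i/D_i)$. Put $\kappa=\ln(2+N\lambda/G^2)$. For $i<s$
we have $\ln D_{i+1}\le3w_{s+1-i}$ and $\tau_i\ge\lambda$, so
\[
t_i=O(\kappa+w_{s+1-i}+i).
\]
Writing $N/G=(N\lambda/G^2)(G/\lambda)$, we also get
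\[
t_s=O\big(\kappa+w_1+\ln D_s+(\lambda+s)D_s/G\big).
\]
Now $D_i\ge2^{i-1}$ and $s\le G$, and $w_{s+1-i}/D_i\le D_i^{-1/2}$ for
$i\ge2$. Summing gives
\[
T=O\big(\epsilon^{-2}N(\kappa+w_s+\lambda/G)\big).
\]
By the choice of $s$, Lemma~\ref{lem:param}(i), and~\eqref{eq:iter}, we have
$w_s=O(\ln^{(r)}(n/g))$. Note that $\Lambda\le\lambda\le2\Lambda$, and hence
$N\le\min\{n,18nz\}$.

If $N<n$, then $\kappa$ and $\lambda/G$ are $O(1)$ by
Lemma~\ref{lem:param}(i), and the third term of $\Psi_r$ covers the cost. If
$N=n$, then $G=g$ and $z\ge1/18$. In this case $N\kappa$, $N\lambda/G$, and
$Nw_s$ are at most constant multiples of the three terms of $\Psi_r$,
respectively.
\end{proof}

\begin{observation}
For $r=1$ the board is not needed. Use one panel for all workers, let each
seat send its reports to everyone, and let each processor take its own
medians. The failure events involve only the panel and the honest reports, so
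the proof applies to all views at once. Let $g=\Omega(n)$, let $\epsilon$ be
constant, and let $\delta=n^{-\Theta(1)}$. Then a shared random string
independent of $F$ suffices for $O(\log n)$ time and $O(n\log n)$ messages
from honest processors.
\end{observation}

\subsection{Lower Bounds for Liars That Invert Verdicts}\label{sec:invert}

In this subsection and the next we fix $f<n/2$ and an
$(\epsilon,\delta)$-accurate $r$-round algorithm with time $T$. Put
\[
\mu=2\epsilon\le\tfrac12,\qquad \ell=\ln\frac{1+\mu}{1-\mu},
\qquad\text{so that}\qquad 2\mu\le\ell\le\min\{3\mu,\ln3\}.
\]
We write $\KL$ for the Kullback--Leibler divergence. We use its chain rule and
the following standard properties.

\begin{fact}[see~\cite{Tsybakov}, Chapter 2]\label{fact:kl}
Let $U$ and $V$ be probability measures, and let $B$ be an event.
\begin{enumerate}\itemsep0pt
\item[(i)] If $U$ and $V$ are Bernoulli with parameters $q'$ and $q$, then
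$\KL(U\|V)\le(q'-q)^2/(q(1-q))$.
\item[(ii)] $U(B)+V(B^c)\ge\frac12e^{-\KL(U\|V)}$.
\item[(iii)] $\KL(U\|V)\ge U(B)\ln(1/V(B))-\ln2$. In particular, if
$U(B)\ge\frac12$, then $V(B)\ge\frac14e^{-2\KL(U\|V)}$.
\end{enumerate}
\end{fact}

By (ii), if some test tells $U$ from $V$ with error at most $2\delta$ under
each, then
\begin{equation}\label{eq:need}
\KL(U\|V)\ge\Lambda-\ln8\ge\Lambda/11 .
\end{equation}

We first replace the distributed system by a single procedure, the
\emph{auditor}. In each of $r$ rounds the auditor requests some number of
answers in $\{\pm1\}$ from each of $n$ \emph{sources}. At the end it outputs a
sign. In \emph{world} $b\in\{\pm1\}$ an honest source gives independent
answers with mean $b\mu$. A lying source may choose its answers at random as a
function of $b$, its earlier answers, and the requests it has received.

\begin{lemma}\label{lem:auditor}
There is an auditor that always requests at most $T$ answers in total and has
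the following property. In world $b$, with any fixed set of at most $f$ lying
sources, it outputs $b$ with probability at least $1-\delta$.
\end{lemma}

\begin{proof}
The auditor simulates all $n$ processors, each following the algorithm. It
takes the verdicts of processor $i$ on worker $1$ from source $i$, reading
$+1$ as ``correct.'' For the verdicts on other workers it tosses fair coins.
It outputs $+1$ exactly when more than half of the $n$ estimates of $p_1$
exceed $1/2$. Every finite sequence of answers can occur in an execution with
no liars, so at most $T$ answers are requested.

In world $b$ this simulates an execution with $p_1=(1+b\mu)/2\ge p_0$ and
$p_j=1/2$ for $j\ne1$. No processor crashes, and the liars run the algorithm
on forged verdicts. We have $(1-\epsilon)(1+\mu)>1>(1+\epsilon)(1-\mu)$, so
every accurate estimate is on the same side of $1/2$ as $p_1$. The honest
processors are a majority, and the claim follows.
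\end{proof}

For the rest of this subsection, liars invert their verdicts. Source $i$ then
has a hidden sign $\sigma_i$, equal to $b$ if it is honest and to $-b$
otherwise. Its answers are independent with mean $\mu\sigma_i$. Let
$S=\sum_i\sigma_i$. By Lemma~\ref{lem:auditor}, for every
$\sigma\in\{\pm1\}^n$ with $|S|\ge g$, the auditor outputs the sign of $S$
with probability at least $1-\delta$. A \emph{transcript} consists of the
auditor's coins and the answers it receives.

\begin{lemma}\label{lem:flip}
$T=\Omega(n\Lambda/(g\mu^2))$.
\end{lemma}

\begin{proof}
Fix $\sigma$ with $S=g$. Among its $(n+g)/2$ positive sources, take the $g$
that give the fewest answers in expectation. Together they give at most
$2gT/n$ answers in expectation. Negating their signs yields $S=-g$. Each of
their answers contributes $\mu\ell\le3\mu^2$ to the divergence of the first
transcript distribution from the second, and other answers contribute nothing.
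By~\eqref{eq:need}, $6\mu^2gT/n\ge\Lambda/11$.
\end{proof}

Define
\[
\bar g=\max\{g,\sqrt{2n\Lambda}\},\qquad \gamma=2\bar g/n .
\]
When $\gamma\le1/2$ we consider a \emph{random population}, in which each
source is honest independently with probability $(1+\gamma)/2$. The honest
margin has mean $2\bar g$. It is less than $g$ with probability at most
$e^{-\bar g^2/(2n)}\le\delta$. So, whatever strategy the liars use, the
auditor errs with probability at most $2\delta$ in each world,
and~\eqref{eq:need} applies to the transcripts of the two worlds.

\begin{lemma}[cf.~\cite{LV}]\label{lem:random}
If $\gamma\le1/2$, then $T=\Omega(\Lambda/(\gamma^2\mu^2))$.
\end{lemma}

\begin{proof}
Use the random population. Suppose that the answers of source $i$ so far sum
to $k$. In world $b$, the conditional mean of $\sigma_i$ given the transcript
is $\tanh(k\ell/2+b\operatorname{artanh}\gamma)$. The two values differ by at
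most $2\operatorname{artanh}\gamma\le3\gamma$. So the two probabilities that
the next answer is $+1$ differ by at most $3\mu\gamma/2$, and both lie in
$[1/4,3/4]$. By Fact~\ref{fact:kl}(i), each answer contributes at most
$12\mu^2\gamma^2$ to the divergence. Now apply~\eqref{eq:need}.
\end{proof}

Lemma~\ref{lem:random} never gives more than order $n/\mu^2$. The next lemma
supplies the logarithmic factor for narrower margins.

\begin{lemma}\label{lem:log}
Let $u=\min\{z,n/g\}$. There is an absolute constant $u_0$ such that
$u\ge u_0$ implies $T=\Omega(n\ln u/\mu^2)$.
\end{lemma}

\begin{proof}
The majority of $k$ independent runs of the auditor, for odd $k$, errs with
probability at most $(4\delta)^{k/2}\le\delta^{k/6}$. At the cost of an
absolute constant factor in $T$, we may thus assume that the error is at most
$\delta'=e^{-600}\delta$ whenever $|S|\ge g$. Rounds play no role in this
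proof. Draw $\sigma$ uniformly from $\{\pm1\}^n$, and draw an infinite
sequence of answers for each source in advance.

\p{Free information.}
Let $d$ be the largest integer with $\rho:=1/(1+e^{\ell d})\ge u^{-1/2}$. Then
$3e^{\ell d}>\sqrt u-1$. For large $u_0$ this gives $\rho\le1/2$ and
$d\ge\ln u/(12\mu)$.

Let $\nu_i$ be the first time at which the answers of source $i$ sum to
$\pm d$, and let $\eta_i$ be the sign of that sum. Call the first $\nu_i$
answers the \emph{prefix} of $i$. The likelihood ratio of a prefix depends
only on $\eta_i$. So, given all prefixes, the $\sigma_i$ are independent and
$\Pr[\sigma_i\ne\eta_i]=\rho$. The vector $\eta$ is uniform on $\{\pm1\}^n$.
Put $Y=\sum_i\eta_i$.

Call source $i$ \emph{opened} if the auditor requests more than $\nu_i$ of its
answers. Let $\mathcal G$ consist of the auditor's coins, all prefixes, and
the signs and entire sequences of the opened sources. The output is determined
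by $\mathcal G$. Each decision to open a source depends only on the coins, the
prefixes, and the sources opened earlier. Hence, given $\mathcal G$, the
unopened signs are still independent, with $\Pr[\sigma_i\ne\eta_i]=\rho$.

\p{Many sources stay unopened.}
Let $m=d/(2\mu)$. Suppose, for a contradiction, that $T\le mn/4$. Refuting
this proves the lemma, since $mn/4\ge n\ln u/(96\mu^2)$.

Within $m$ answers the mean of a partial sum is at most $d/2$ in absolute
value. By Kolmogorov's maximal inequality,
$\Pr[\nu_i\le m]\le4m/d^2\le24/\ln u\le1/16$. By symmetry, $\nu_i$ is
independent of $\eta$. So for each value of $\eta$, with probability at least
$3/4$, at most $n/4$ sources have $\nu_i\le m$. At most $n/4$ of the other
sources can be opened. In that case at least $n/2$ sources stay unopened.

Let $W=\max\{g,4\sqrt{\rho n}\}$ and $\hat S=\E[S\mid\mathcal G]$. We have
$g\le n/u\le\rho n/\sqrt u$ and $\rho n\ge\sqrt u$. So $4\le W\le\rho n/8$ for
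large $u_0$. Given $\eta$, the variable $\hat S$ has mean $(1-2\rho)Y$. Its
variance is at most that of $S$, which is at most $4\rho n\le W^2/4$. Let $B$
be the event that $|Y|\le W$, $|\hat S|\le2W$, and at least $n/2$ sources are
unopened. By Chebyshev's inequality and the previous paragraph,
\[
\Pr[B]\ge\tfrac12\Pr[|Y|\le W].
\]

\p{The unopened sources can reverse the majority.}
Fix an outcome of $\mathcal G$ in $B$. Let $n'\ge n/2$ be the number of
unopened sources, and let $\xi$ be the opposite of the output. Put
$\beta=2W/n'\le\rho/2$. Consider the altered distribution in which each
unopened $\sigma_i$ independently differs from $\eta_i$ with probability
$\rho-\xi\eta_i\beta$.

Under this distribution $S$ has mean $\hat S+4\xi W$ and variance at most
$6\rho n\le3W^2/8$. Hence $W\le\xi S\le7W$ with probability at least $1/2$. By
Fact~\ref{fact:kl}(i), the divergence of the altered distribution from the
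true one is at most $2n'\beta^2/\rho\le16W^2/(\rho n)$. By
Fact~\ref{fact:kl}(iii),
\[
\Pr[W\le\xi S\le7W\mid\mathcal G]\ge\tfrac14e^{-32W^2/(\rho n)} .
\]

On this event the output is wrong although $|S|\ge g$. The error guarantee
holds for each such $\sigma$ separately, so
\[
\tfrac18e^{-32W^2/(\rho n)}\Pr[|Y|\le W]\le\delta'\,\Pr[|S|\le7W].
\]
The variables $S$ and $Y$ have the same symmetric unimodal distribution on a
lattice of spacing $2$. The interval $[-W,W]$ contains at least $W-1$ lattice
points, and $[-7W,7W]$ contains at most $7W+1$. Since $W\ge4$, we get
$\Pr[|S|\le7W]\le10\Pr[|Y|\le W]$. Finally, for large $u_0$,
\[
\frac{32W^2}{\rho n}\le512+\frac{32g^2}{\rho n}
\le512+\frac{32\Lambda}{\sqrt u}\le512+\Lambda .
\]
Thus $\delta'\ge e^{-512}\delta/80$, a contradiction.
\end{proof}

\subsection{A Lower Bound for Liars That React to the Schedule}

We now use the limit on rounds. The liars can make the answers of a source
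have exactly the same distribution in both worlds, as long as the likelihood
ratio of its record stays between $\gamma$ and $1/\gamma$. When they stop doing
so, they leak information, and the leak grows with the imbalance of the
record. Our liars stop just before a large request, whose cost pays for the
leak. A small request is unlikely to move the record far.

\begin{lemma}\label{lem:rounds}
If $\gamma\le1/2$, then
$T=\Omega\big(\Lambda\ln^{(r)}(1/\gamma)/(\gamma^2\mu^2)\big)$.
\end{lemma}

\begin{proof}
Let $t=\ln^{(r)}(1/\gamma)/32$. If $t<1$, the claim is
Lemma~\ref{lem:random}. Assume $t\ge1$, so that $r$ is finite. Define
\[
L_0=0,\qquad L_k=16t\,e^{L_{k-1}}\quad(1\le k\le r).
\]
We have $2L_1=32t$. For $k\ge1$ we have $e^{L_k}\ge32t$, and so
$2L_{k+1}\le e^{2L_k}$. The $r$-fold exponential of $32t$ is $1/\gamma$.
Therefore
\begin{equation}\label{eq:top}
6e^{L_r}\le e^{2L_r}\le1/\gamma .
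\end{equation}

For a finite sequence $x$ of answers, let $Q_b(x)$ be its probability for an
honest source in world $b$. Put
\[
\bar Q=\frac{Q_++Q_-}{2},\qquad
\zeta(x)=\ln\frac{Q_+(x)}{Q_-(x)},\qquad
R_b=\frac{Q_{-b}-\gamma Q_b}{1-\gamma}.
\]
Each answer changes $\zeta$ by $\pm\ell$.

\p{The strategy.}
Every source starts out \emph{masked}. Suppose that a masked source is asked
for $m\ge1$ answers in round $k$, and put $v=\ell^2m$.
\begin{itemize}\itemsep0pt
\item If $v\ge L_k/16$, the source is \emph{unmasked} before it answers.
\item Otherwise it is unmasked as soon as its record $x$ of all answers so far
satisfies $|\zeta(x)|>L_k$, if this happens during the round.
\end{itemize}
Unmasking is permanent. The rule depends only on requests and answers, so it
is defined for honest sources too. A source that is masked at the start of
round $k$ has $|\zeta|\le L_{k-1}$. By~\eqref{eq:top}, up to and including the
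moment of unmasking we have
\begin{equation}\label{eq:range}
e^{|\zeta(x)|}\le3e^{L_r}\le1/(2\gamma).
\end{equation}

In world $b$, a masked liar with record $x$ gives the answer $a$ with
probability $R_b(xa)/R_b(x)$. These two probabilities sum to $1$, and they are
positive by~\eqref{eq:range}. An unmasked liar gives independent answers with
mean $-b\mu$.

We use the random population. When source $i$ is unmasked, we append to the
transcript its sign $\sigma_i$, which is $b$ if it is honest and $-b$
otherwise. This can only increase the divergence between the two worlds.

\p{Only the appended signs carry information.}
Fix the auditor's coins. The joint probability of a transcript and a set of
liars is a product with one factor for each source. Since $R_b$ equals $1$ on
the empty record, the factor of a masked source with record $x$ is
\[
\tfrac{1+\gamma}{2}\,Q_b(x)\ \text{ if it is honest},\qquad
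\tfrac{1-\gamma}{2}\,R_b(x)\ \text{ if it is a liar}.
\]
These two numbers sum to $\bar Q(x)$. So, given the transcript, the next
answer of a masked source is $a$ with probability $\bar Q(xa)/\bar Q(x)$ in
both worlds. The answers of an unmasked source have mean $\mu\sigma_i$ in both
worlds. Thus no answer contributes to the divergence.

Suppose that source $i$ is unmasked with record $x$, and let
$\pi=Q_+(x)/(Q_+(x)+Q_-(x))$. The conditional probability of $\sigma_i=+1$ is
\[
q'=(1+\gamma)\pi\ \text{ in world }+1,\qquad
q=\pi-\gamma(1-\pi)\ \text{ in world }-1 .
\]
We have $q'-q=\gamma$ and $1-q\ge1-\pi$. By~\eqref{eq:range}, $q\ge\pi/2$. So
by Fact~\ref{fact:kl}(i), this sign contributes at most
\begin{equation}\label{eq:leak}
\frac{2\gamma^2}{\pi(1-\pi)}
=2\gamma^2\big(2+e^{\zeta(x)}+e^{-\zeta(x)}\big)\le8\gamma^2e^{|\zeta(x)|}.
\end{equation}

\p{Each request pays for what it reveals.}
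Condition on the transcript before round $k$, and consider a request for $m$
answers from a masked source. We claim that its expected contribution in world
$+1$ is at most $8\gamma^2v/t$.

If $v\ge L_k/16=te^{L_{k-1}}$, this follows from~\eqref{eq:leak} and
$|\zeta|\le L_{k-1}$.

Let $v<L_k/16$. Until it is unmasked, the source continues according to
$\bar Q$ conditioned on its record, which is a mixture of $Q_+$ and $Q_-$.
Under either of these, the drift of $\zeta$ over $m$ answers is at most
$m\mu\ell\le v/2$ in absolute value. Also $L_{k-1}\le L_k/16$. So unmasking
requires $\zeta$ to deviate from its mean by at least $L_k/2$. By
Fact~\ref{fact:tail}(ii), this has probability at most $2e^{-y}$, where
$y=L_k^2/(8v)\ge2L_k$. Using $e^{-y/2}\le2/y$ and $L_k^2\ge256t$, we get
\[
2e^{-y}\le2e^{-L_k}\cdot\frac{16v}{L_k^2}\le e^{-L_k}\,\frac{v}{8t}.
\]
If the source is unmasked, then $e^{|\zeta|}\le3e^{L_k}$, and~\eqref{eq:leak}
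is at most $24\gamma^2e^{L_k}$. The expected contribution is therefore at most
$3\gamma^2v/t$. This proves the claim.

The values $v$ of all requests sum to at most $\ell^2T\le9\mu^2T$. By the
chain rule, the divergence between the two worlds is at most
$72\gamma^2\mu^2T/t$. The lemma now follows from~\eqref{eq:need}.
\end{proof}

\subsection{Optimality of Algorithm \Aaud{}}

\begin{theorem}\label{thm:lower}
In the model of Section~\ref{sec:model}, for all $0\le f<n$ and
$1\le r\le\infty$, every $(\epsilon,\delta)$-accurate $r$-round algorithm has
time $\Omega(\Psi_r/\epsilon^2)$. This holds even if no processor crashes and
the liars deviate only by forging their verdicts on a single worker.
\end{theorem}

\begin{proof}
An algorithm that tolerates $f\ge n/2$ liars also tolerates
$\lceil n/2\rceil-1$ liars. This replaces $g=1$ by a value in $\{1,2\}$ and
changes $\Psi_r$ by at most a constant factor. So let $f<n/2$.
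Lemma~\ref{lem:flip} gives the second term of $\Psi_r$.

We next show that
\begin{equation}\label{eq:mid}
\mu^2T=\Omega\big(n\min\{1,z\}\ln^{(r)}(n/\bar g)\big).
\end{equation}
If $\bar g\le n/4$, this follows from Lemma~\ref{lem:rounds}
and~\eqref{eq:iter}, since $\Lambda/\gamma^2=\frac n4\min\{z,\frac12\}$. If
$\bar g>n/4$, then $\ln^{(r)}(n/\bar g)\le2$, and either $g>n/4$ or
$\Lambda>n/32$. In both cases $n\Lambda/g\ge\frac n{32}\min\{1,z\}$, so
Lemma~\ref{lem:flip} gives~\eqref{eq:mid}.

Consider the first term of $\Psi_r$. For $z\le1$ it follows
from~\eqref{eq:mid} and $\ln(1+z)\le z$. For $z>1$, inequality~\eqref{eq:mid}
gives $\mu^2T=\Omega(n)$. Together with Lemma~\ref{lem:log} this yields
$\mu^2T=\Omega(n(1+\ln u))$, whether or not $u\ge u_0$. Since
$z=u\max\{1,\Lambda/g\}$, we have $\ln(1+z)\le1+\ln u+\Lambda/g$. Using
Lemma~\ref{lem:flip} again, we obtain $\mu^2T=\Omega(n\ln(1+z))$.

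Finally, $\bar g/g=\max\{1,\sqrt{2z}\}\le1+z$. By~\eqref{eq:iter},
\[
\ln^{(r)}(n/g)\le\ln^{(r)}(n/\bar g)+\ln(1+z).
\]
So the third term follows from~\eqref{eq:mid} and the bound for the first
term.
\end{proof}

\begin{corollary}
In the model of Section~\ref{sec:model} the following hold.
\begin{enumerate}\itemsep0pt
\item[(i)] Let $\epsilon$ be constant and $\delta=n^{-\Theta(1)}$. Time
$O(\log n)$ is attainable if and only if $n-2f=\Omega(n)$. If $f\ge n/2$, or
more generally if $g\le n^{1/2-\Omega(1)}$, the optimal time is
$\Theta(n\log n)$.
\item[(ii)] If $g\ge\sqrt{n\Lambda}$, the optimal time with $r$ rounds is
$\Theta\big(\epsilon^{-2}(n/g)^2\Lambda\ln^{(r)}(n/g)\big)$. It is within a
constant factor of the optimum for $r=\infty$ if and only if
$r\ge\log^*(n/g)-O(1)$.
\end{enumerate}
\end{corollary}

\begin{proof}
For (i), we always have $\Psi_r\ge\min\{n,(n/g)^2\Lambda\}$ and
$\Psi_r=O(n\log n)$. If $g=\Omega(n)$, every term of $\Psi_r$ is
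$O(\Lambda)$. If $g\le n^{1/2-\Omega(1)}$, then $\ln(1+z)=\Omega(\log n)$.

For (ii), we have $z\le1$, and each of the first two terms of $\Psi_r$ is at
most $nz=(n/g)^2\Lambda$. The factor $\ln^{(r)}(n/g)$ is bounded exactly when
$r\ge\log^*(n/g)-O(1)$.
\end{proof}

\section{Conclusion}\label{sec:concl}

We determined, up to constant factors, the time needed to estimate the
reliability of workers from private verdicts when testers may lie, given a
board and public coins. For constant accuracy and polynomially small failure
probability, the logarithmic time obtained in~\cite{DKS} for crashes extends
to liars exactly when the honest processors lead by a linear margin. As the
margin $g$ narrows, the optimal time grows as $(n/g)^2\log n$ until it reaches
order $n$. It then rises to the order $n\log n$ of testing without
cooperation. In the first of these ranges, a limit of $r$ rounds costs a
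further factor of $\ln^{(r)}(n/g)$.

Two assumptions deserve further study. Our algorithm treats the board and the
coins as primitives, and we have not determined the message cost of reaching
the optimal time without them. Our lower bounds rely on verdicts that cannot
be verified by others. They do not cover systems in which test tasks can be
re-executed or their answers certified.

\end{document}
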